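# How Separable Is the Decoder of Compressive PCA on Graphs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive PCA on graphs extends a sampled submatrix to a full matrix in two ways. One decoder minimizes a joint row and column Dirichlet energy, and a cheaper one treats rows and columns separately. We ask how many separable decoders must be added together to reproduce the joint one. If the joint problem has condition number $\kappa$, the worst-case answer at fixed relative accuracy is
$$\exp\exp\Theta(\sqrt{\log\kappa}).$$
The upper bound holds for all graphs and all samples, whatever their sizes. It replaces the exponent $\sqrt\kappa$ of the general bound for three-term matrix equations by $\kappa^{o(1)}$, and it also bounds the numerical rank of every decoded matrix. The lower bound holds under uniformly random sampling. The improvement depends on the graph structure: with arbitrary positive semidefinite matrices in place of the Laplacians, the answer is $\exp(\kappa^{\Theta(1)})$.

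## I. Introduction

Many data matrices come with a graph on their rows and another on their columns. Compressive PCA (CPCA), due to Shahid, Perraudin, Puy and Vandergheynst [1], builds on the sampling theory of [2] to exploit both graphs. It samples rows and columns, denoises the small submatrix, and decodes the result on the full graphs. Two of its decoders concern us:

1. The *alternate decoder* minimizes a data term plus the Dirichlet energies of the two graphs.
2. The *approximate decoder* extends the left and right singular vectors harmonically. Apart from truncation and normalization, it is a separable map $Y\mapsto EYF^\top$.

In [1] the second decoder is derived from the first by imposing a low-rank factorization and then splitting the problem. Both have error bounds for data that are low-rank on the graphs. These bounds do not say whether the alternate decoder itself splits, or whether it preserves low rank on other inputs.

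If only the rows are sampled, the alternate decoder solves a Sylvester equation. Its solution operator is then approximated to accuracy $\varepsilon$ by $O(\log\kappa\,\log(1/\varepsilon))$ separable terms [3], [4]. Sampling both rows and columns adds a third term, which does not commute with the other two.

Much less is known about such equations. There are low-rank approximation results when the third term has low rank or is dominated by the Sylvester part [5], [6], and there are algorithms that fit sums of separable maps to the inverse [7]. For general positive definite equations, Kressner and Uschmajew [8, Theorem 2] count ranks along the Richardson iteration and obtain $(1/\varepsilon)^{O(\kappa)}$. Chebyshev acceleration gives $(1/\varepsilon)^{O(\sqrt\kappa)}$, which is the best dimension-free bound we know of for the alternate decoder.

### A. The Problem Statement

*1) How many separable decoders are needed to reproduce the alternate decoder? 2) Does it matter that its coefficients are graph Laplacians?*

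### B. Contributions

**1. Uniform covers.** On any graph, every sample set is covered by a few measures that are nearly uniform at all diffusion scales at once.

**2. Upper bound.** At most $(1/\varepsilon)^{\exp O(\sqrt{\log\kappa})}$ separable terms are needed. Hence the decoder increases numerical rank by at most this factor.

**3. Matching lower bound.** On some graphs, $\exp\exp\Omega(\sqrt{\log\kappa})$ terms are needed even for uniformly random samples.

**4. General coefficients.** For positive semidefinite matrices that are not Laplacians, $\exp(\kappa^{c})$ terms can be needed.

The closest earlier work is [8]. We use its rank count in our last step, after constructing a preconditioner of the additive multilevel type of [9]. Splitting a set into pieces that are uniform across scales is a standard device for families of partitions; see [10] and [11, Lemma 2.10]. A general graph supplies no such partitions, so we use equilibrium measures and Sperner's lemma. Our lower bounds rest on the known approximate rank of set disjointness [12]–[14]. Communication protocols were used earlier to build Hamiltonians with large entanglement across a single interaction [15]. Our last construction stores information in the cross-ratio of four lines, the basic continuous invariant of the four-subspace problem [16].

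## II. A Glimpse of the Results

Let $L_r\in\mathbb R^{p\times p}$ and $L_c\in\mathbb R^{n\times n}$ be combinatorial Laplacians of weighted graphs, with the regularization parameters absorbed into the weights. Let $M_r$ and $M_c$ select nonempty sets $\Omega_r$ of rows and $\Omega_c$ of columns. We write $\|\cdot\|$ for the Frobenius norm of a matrix and for the induced norm of an operator on matrices. Put
$$\mathcal SX=M_rXM_c,\qquad \mathcal HX=L_rX+XL_c,\qquad \mathcal A=\mathcal H+\mathcal S^*\mathcal S .$$
The alternate decoder is
$$\mathcal DY=\arg\min_X\ \|\mathcal SX-Y\|^2+\langle X,\mathcal HX\rangle=\mathcal A^{-1}\mathcal S^*Y. \tag{1}$$
We assume that $\mathcal A$ is invertible, with condition number at most $\kappa$, where $\kappa\ge2$.

**Definition 1.** Write $E\otimes F$ for the map $Y\mapsto EYF^\top$. The *Kronecker rank* of a linear map is the least number of such maps that sum to it. We let $N_\varepsilon$ be the least Kronecker rank of a map $\mathcal D'$ such that
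$$\|\mathcal D'Y-\mathcal DY\|\le\varepsilon\|\mathcal DY\|\quad\text{for all }Y.$$

The worst-case values of $N_{1/10}$ are as follows.

| Sampling | Coefficients | $N_{1/10}$ | Source |
|---|---|---|---|
| rows only | positive semidefinite | $O(\log\kappa)$ | [3], [4] |
| rows and columns | graph Laplacians | $\exp\exp\Theta(\sqrt{\log\kappa})$ | Theorems 3 and 4 |
| rows and columns | positive semidefinite | $\exp(\kappa^{\Theta(1)})$ | Theorem 5 |

The square root in the middle row comes from a balance. Cutting the spectrum into $J$ scales loses a factor $\kappa^{O(1/J)}$ within each scale, while a sample set can have $e^{O(J)}$ different density profiles across the scales. Accordingly, for the upper bound we fix
$$J=\big\lceil\sqrt{\log_{10}\kappa}\,\big\rceil,\qquad K=10^J,\qquad t_j=K^j\quad(0\le j\le J).$$
We will use that $\kappa\le t_J\le e^K$, $\ 3^{J+1}\le K$ and $4J^2\le K$.

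## III. Uniform Covers of a Sample Set

Let $L$ be a graph Laplacian with $L\preceq I$, and let $\Omega$ be a nonempty set of vertices. A *measure on $\Omega$* is a nonzero, nonnegative vector supported in $\Omega$. Smoothing at scale $t_j$ is given by the symmetric stochastic matrix
$$R_j=(I+(t_j-1)L)^{-1}.$$
In particular $R_0=I$.

**Lemma 1.**

(i) *For $1\le j\le J$ we have $R_j=W_jR_{j-1}$, where $W_j$ is symmetric and stochastic and $0\preceq I-W_j\preceq t_jL$. For every $\mu\ge0$,*
$$K^{-1}\|R_{j-1}\mu\|_\infty\le\|R_j\mu\|_\infty\le\|R_{j-1}\mu\|_\infty. \tag{2}$$

(ii) *Let $\ell\le J$ and $\alpha_0,\dots,\alpha_\ell>0$. There is a measure $\mu$ on $\Omega$ such that $\alpha_jR_j\mu\le1$ everywhere for each $j\le\ell$, and $\sum_{j\le\ell}\alpha_jR_j\mu\ge1$ on $\Omega$.*

*Proof.* See Appendix A.

Part (ii) makes each sampled vertex nearly maximal at *some* scale. With a small family of measures we can achieve this at *every* scale.

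**Theorem 1 (Uniform cover).** *There is a family $\mathcal N$ of at most $K$ measures on $\Omega$ such that for every $x\in\Omega$, some $\mu\in\mathcal N$ satisfies*
$$(R_j\mu)(x)\ge K^{-4}\|R_j\mu\|_\infty\qquad\text{for all }0\le j\le J.$$

*Proof.* See Appendix B.

Neither bound depends on the number of vertices or on the volume growth of the graph.

## IV. A Separable Approximation of the Decoder

Divide $\mathcal A$ by its norm, which is at least $1$, and keep the same letters. In this section and in Appendices C–E we therefore have
$$\mathcal A=\mathcal H+\omega\,\mathcal S^*\mathcal S,\qquad 0<\omega\le1,\qquad \kappa^{-1}I\preceq\mathcal A\preceq I,\qquad L_r,L_c\preceq I.$$

The operator $\mathcal H$ is the Laplacian of the Cartesian product graph, whose vertices are the entries of $X$. Denote its edge weights by $w_{uv}$. For matrices $X$, $\phi$ and $\sigma\ge0$, define
$$\mathcal E(X)=\langle X,\mathcal HX\rangle,\qquad \|X\|_\sigma^2=\sum_u\sigma_uX_u^2,$$
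$$\Gamma(\phi;X)=\sum_{\{u,v\}}w_{uv}(\phi_u-\phi_v)^2\,\frac{X_u^2+X_v^2}{2}.$$
We also put
$$a(X)=\langle X,\mathcal AX\rangle,\qquad h_\ell(X)=\mathcal E(X)+\|X\|^2/t_\ell,\qquad q_\ell=\min(a,h_\ell).$$
The construction has three steps.

### Step 1: Low-rank potentials

At each scale we find a low-rank matrix that marks where the samples force $X$ to be small.

**Lemma 2.** *For each $1\le\ell\le J$ there are matrices $U_\ell,V_\ell$ with entries in $[0,1]$ such that $\operatorname{rank}U_\ell\le K^2$ and*
$$U_\ell+V_\ell\ge K^{-6}\quad\text{on }\Omega_r\times\Omega_c. \tag{3}$$
*Moreover, for every $X$,*
$$\|X\|_{U_\ell}^2\le K^2t_\ell\,q_\ell(X),\qquad \omega\|X\|_{V_\ell}^2\le K^2q_\ell(X),\qquad \Gamma(U_\ell;X)\le K^3q_\ell(X). \tag{4}$$

*Proof.* See Appendix C.

### Step 2: A multilevel preconditioner

High entrywise powers of $1-U_\ell$ serve as cutoffs around the samples. After the cutoff, $\mathcal A$ can be compared with a Sylvester operator.

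**Theorem 2.** *There is a symmetric operator $\mathcal B$ of Kronecker rank at most $e^{K^9}$ such that*
$$K^{-20}\mathcal A^{-1}\preceq\mathcal B\preceq K^{19}\mathcal A^{-1}.$$

*Proof.* See Appendix D.

### Step 3: Iteration

The preconditioned problem has condition number $\kappa^{o(1)}$. Counting ranks along an iteration for this problem gives the upper bound.

**Theorem 3 (Upper bound).** *For all graphs, all samples and all $0<\varepsilon\le1/10$,*
$$N_\varepsilon\le(1/\varepsilon)^{K^{50}}=(1/\varepsilon)^{\exp O(\sqrt{\log\kappa})}.$$
*In particular, if $Y$ has rank $k$, then $\mathcal DY$ is within relative Frobenius error $\varepsilon$ of a matrix of rank at most $k\,(1/\varepsilon)^{K^{50}}$.*

*Proof.* See Appendix E.

The proof approximates $\mathcal A^{-1}$ itself, so it applies to any right-hand side. We have not optimized the constants, and the gain over $\sqrt\kappa$ is asymptotic.

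## V. Lower Bounds

### A. Reading Disjointness from a Decoder

For subsets $x,y$ of an $m$-element set, let $\mathrm{DISJ}(x,y)$ be $1$ if $x\cap y=\emptyset$ and $0$ otherwise. We use one published result.

**Fact** ([12], [13]; see also [14, Theorems 1.4 and 2.6]). *There is $c_0>0$ such that, for large $m$, every real matrix that is entrywise within $1/8$ of $\mathrm{DISJ}$ has rank at least $2^{c_0\sqrt m}$.*

**Lemma 3.** *Let $m$ be large. Suppose there are vectors $u_x,v_y$ and unit vectors $\xi_x,\xi'_y$ such that, for all $x,y$,*
$$\|\mathcal D(u_xv_y^\top)\|\le1.1,\qquad\big|\xi_x^\top\mathcal D(u_xv_y^\top)\xi'_y-\mathrm{DISJ}(x,y)\big|\le0.01.$$
*Then $N_{1/10}\ge2^{c_0\sqrt m}$.*

*Proof.* Let $\sum_{i\le N}E_i\otimes F_i$ approximate $\mathcal D$ as in Definition 1. The matrix with entries $\sum_i(\xi_x^\top E_iu_x)(\xi_y'^\top F_iv_y)$ has rank at most $N$ and is entrywise within $0.11+0.01<1/8$ of $\mathrm{DISJ}$. ∎

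Both lower bounds below therefore hold even if accuracy is required only on rank-one inputs.

### B. Graph Laplacians

**Theorem 4.** *There is $c>0$ with the following property. For every large $\kappa$ there are two weighted graphs and an integer $\rho$ such that, if $\rho$ rows and $\rho$ columns are drawn uniformly without replacement, then with probability $1-o(1)$ as $\kappa\to\infty$:*

(i) *$\mathcal A$ has condition number at most $\kappa$, and $N_{1/10}\ge\exp\exp(c\sqrt{\log\kappa})$;*

(ii) *there is a rank-one $0/1$ input $Y$ such that $\mathcal DY$ has entries in $[0,1]$, and every matrix entrywise within $1/10$ of $\mathcal DY$ has rank at least $\exp\exp(c\sqrt{\log\kappa})$.*

*Proof.* See Appendix F.

In the construction, each region of a graph has its own sequence of cluster sizes. The samples in a row region and a column region have a strong joint influence only when the two sequences match. The decoder therefore tests many equalities in parallel.

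Theorems 3 and 4 together show that the worst-case value of $\log\log N_\varepsilon$ is $\Theta(\sqrt{\log\kappa})$, uniformly for $1/\kappa\le\varepsilon\le1/10$.

### C. Positive Semidefinite Coefficients

The recovery guarantees of [2] allow any positive semidefinite matrix in place of the Laplacian. Theorem 3 does not extend to that setting.

**Theorem 5.** *There are $c,C>0$ such that, for large $\kappa$, the largest value of $N_{1/10}$ over all problems (1) with positive semidefinite $L_r,L_c$ and condition number at most $\kappa$ lies between $\exp(\kappa^c)$ and $\exp(C\sqrt\kappa)$.*

*Proof.* See Appendix G.

## VI. Conclusion

Sampling on both sides changes the separability of the alternate decoder. The worst-case number of separable terms rises from at most logarithmic to $\exp\exp\Theta(\sqrt{\log\kappa})$. This exceeds every quasi-polynomial in $\kappa$, yet it is far below the value for general positive semidefinite coefficients.

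Three points remain open here. For the Frobenius-norm rank of a single output we have only the upper bound, since Theorem 4(ii) concerns entrywise error. Our hard graphs are weighted and dense, so nearest-neighbor graphs may behave better. Finally, we have not determined the exponent of $\kappa$ in Theorem 5.

## Appendices

### A. Proof of Lemma 1

(i) Put $\theta=(t_{j-1}-1)/(t_j-1)\in[0,1)$. Then $R_{j-1}^{-1}=\theta R_j^{-1}+(1-\theta)I$, so
$$W_j=R_jR_{j-1}^{-1}=\theta I+(1-\theta)R_j$$
is symmetric and stochastic. An eigenvalue $\lambda\in[0,1]$ of $L$ gives the eigenvalue
$$\frac{1+(t_{j-1}-1)\lambda}{1+(t_j-1)\lambda}$$
of $W_j$. This lies in $[1/K,1]$ and is at least $1-t_j\lambda$. In particular the diagonal entries of $W_j$ are at least $1/K$, which gives the lower bound in (2). The upper bound holds because $W_j$ is stochastic.

(ii) Minimize $\frac12\sum_j\alpha_j\langle\mu,R_j\mu\rangle-\sum_x\mu(x)$ over $\mu\ge0$ supported in $\Omega$. The optimality conditions say that $\sum_j\alpha_jR_j\mu\ge1$ on $\Omega$, with equality on the support of $\mu$. Thus $\mu\ne0$, and each $\alpha_jR_j\mu$ is at most $1$ on that support.

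If $f=R_j\mu$ is maximal at $x$, then $(Lf)(x)\ge0$, so $\mu(x)\ge f(x)>0$. The maximum is therefore attained on the support of $\mu$. ∎

### B. Proof of Theorem 1

Let $\Delta$ be the set of $z\in\mathbb Z_{\ge0}^{J+1}$ with $\sum_jz_j=(J+1)(J+2)$. For $z\in\Delta$, let $\mu_z$ be the measure of Lemma 1(ii) with $\ell=J$ and $\alpha_j=K^{z_j}$. Put
$$\bar\mu_z=\sum_{z'\in\Delta,\ \|z'-z\|_\infty\le1}\mu_{z'}.$$
The sum has at most $3^{J+1}\le K$ terms, so
$$K^{z_j}\|R_j\bar\mu_z\|_\infty\le K^2\quad\text{for all }j. \tag{5}$$

Fix $x\in\Omega$. By Lemma 1(ii), we can label each $z\in\Delta$ with an index $j$ such that $K^{z_j}(R_j\mu_z)(x)\ge1/(J+1)\ge1/K$.

Every $z$ has a coordinate $z_i\ge J+2$. By (2), for all $j$,
$$\|R_j\mu_z\|_\infty\le K^J\|R_i\mu_z\|_\infty\le K^{-2}.$$
Hence $z$ cannot receive the label $j$ when $z_j=0$. This is Sperner's boundary condition.

In the standard Freudenthal triangulation with vertex set $\Delta$, two vertices of a cell differ by at most $1$ in each coordinate. By Sperner's lemma some cell carries all $J+1$ labels. Any vertex $z$ of that cell satisfies
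$$K^{z_j}(R_j\bar\mu_z)(x)\ge K^{-2}\quad\text{for all }j. \tag{6}$$
By (5) and (6), $\bar\mu_z$ has the required property at $x$.

It remains to count the $z$ that satisfy (6) for some $x$. For such a $z$, each $K^{z_j}\|R_j\bar\mu_z\|_\infty$ lies in $[K^{-2},K^2]$. With (2), this gives $-4\le z_j-z_{j-1}\le5$. These $J$ differences determine $z$, so there are at most $10^J=K$ such points. ∎

### C. Proof of Lemma 2

Primes refer to the column graph. Let $\mathcal N$ be the family of Theorem 1 for $\Omega_r$. For $\mu\in\mathcal N$ set
$$\alpha_j=1/\|R_j\mu\|_\infty,\qquad \beta_0=1/(\omega\alpha_0),\qquad \beta_j=t_j/\alpha_j\quad(1\le j\le\ell).$$
Let $\mu'$ be the measure on $\Omega_c$ given by Lemma 1(ii) for $\beta_0,\dots,\beta_\ell$. Define
$$f_j=\alpha_jR_j\mu,\qquad g_j=\beta_jR'_j\mu',\qquad F_j^\mu=f_jg_j^\top,\qquad \sigma_j=(R_j\mu)(R'_j\mu')^\top.$$
The entries of $f_j$ and $g_j$ lie in $[0,1]$. Also $\sigma_0=\omega F_0^\mu$, and $\sigma_j=F_j^\mu/t_j$ for $j\ge1$. Thus $\sigma_j\le1/t_j$ for all $0\le j\le\ell$. Set
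$$U_\ell=K^{-2}\sum_{\mu\in\mathcal N}\sum_{j=1}^\ell F_j^\mu,\qquad V_\ell=K^{-2}\sum_{\mu\in\mathcal N}F_0^\mu .$$
Each sum has at most $K^2$ terms, which gives the bounds on the entries and on the rank.

For $(x,y)\in\Omega_r\times\Omega_c$, choose $\mu$ with $f_j(x)\ge K^{-4}$ for every $j$. Since $\sum_jg_j(y)\ge1$, we obtain (3).

By convexity, it suffices to prove (4) with a single $F_j^\mu$, $j\ge1$, in place of $U_\ell$ and with $F_0^\mu$ in place of $V_\ell$.

*Weighted norms.* The operator $T=W_j\otimes W'_j$ is symmetric and stochastic, and $T\sigma_{j-1}=\sigma_j$. Also
$$I-T\preceq(I-W_j)\otimes I+I\otimes(I-W'_j)\preceq t_j\mathcal H.$$
The weights $\sigma_{j-1}(u)T(u,v)$ on pairs $(u,v)$ have marginals $\sigma_{j-1}$ and $\sigma_j$. The triangle inequality in the corresponding $\ell^2$ space gives
$$\big(\|X\|_{\sigma_j}-\|X\|_{\sigma_{j-1}}\big)^2\le\sum_{u,v}\sigma_{j-1}(u)T(u,v)(X_u-X_v)^2\le\frac{2\langle X,(I-T)X\rangle}{t_{j-1}}\le2K\mathcal E(X).$$
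At the two ends of the chain, $\|X\|_{\sigma_0}^2\le\omega\|\mathcal SX\|^2$ and $\|X\|_{\sigma_\ell}^2\le\|X\|^2/t_\ell$. Summing from either end, we get for $0\le j\le\ell$
$$\|X\|_{\sigma_j}^2\le2\min\big(\omega\|\mathcal SX\|^2,\ \|X\|^2/t_\ell\big)+4J^2K\mathcal E(X)\le K^2q_\ell(X). \tag{7}$$
This proves the first two inequalities in (4).

*Gradient term.* We use the usual Caccioppoli argument. Let $j\ge1$ and $f=f_j$. Then
$$L_rf=\frac{\alpha_j\mu-f}{t_j-1}\ge-\frac{2f}{t_j}.$$
For a vector $v$ on the row graph, let $\Gamma_r=\Gamma_r(f;v)$ be the analogue of $\Gamma$ on that graph, and let $e=v^\top L_rv$.

Across an edge, the difference of a product is $\nabla(\phi\psi)=\bar\phi\,\nabla\psi+\bar\psi\,\nabla\phi$, where bars denote the average of the two endpoint values. Pair the inequality for $L_rf$ with the nonnegative vector $(1-f)v^2$ and apply Cauchy–Schwarz:
$$-\frac2{t_j}\sum_xf(x)v(x)^2\le\langle L_rf,(1-f)v^2\rangle\le-\Gamma_r+2\sqrt{\Gamma_r\,e}.$$
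Hence $\Gamma_r\le(4/t_j)\sum_xf(x)v(x)^2+4e$.

Apply this to column $y$ of $X$, multiply by $g_j(y)^2\le g_j(y)\le1$, and sum over $y$. Do the same with rows and columns exchanged. Adding the two bounds and using (7),
$$\Gamma(F_j^\mu;X)\le8\|X\|_{\sigma_j}^2+4\mathcal E(X)\le K^3q_\ell(X).\qquad∎$$

### D. Proof of Theorem 2

In this appendix, products and powers of $p\times n$ matrices are entrywise. Write $[\phi]$ for the operator $X\mapsto\phi X$. Its Kronecker rank is at most $\operatorname{rank}\phi$. When $|\phi|\le1$, the product rule gives
$$\mathcal E(\phi X)\le2\mathcal E(X)+2\Gamma(\phi;X). \tag{8}$$

Set $\chi_0=1$, and $\chi_\ell=(1-U_\ell)^{K^7}$ for $\ell\ge1$. The function $s\mapsto(1-s)^{K^7}$ is $K^7$-Lipschitz on $[0,1]$. With (4), this gives
$$1-\chi_\ell\le K^7U_\ell,\qquad\Gamma(\chi_\ell;X)\le K^{17}q_\ell(X). \tag{9}$$

Obtain $\hat L_r$ from $L_r$ by rounding each eigenvalue up to the nearest of $1/t_J,\dots,1/t_0$. Then $L_r\preceq\hat L_r\preceq KL_r+I/t_J$. Put
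$$\mathcal G_\ell=(\hat L_r\otimes I+I\otimes L_c+I/t_\ell)^{-1}.$$
Splitting along the eigenspaces of $\hat L_r$ shows that $\mathcal G_\ell$ has Kronecker rank at most $J+1$. Also
$$h_\ell(X)\le\langle X,\mathcal G_\ell^{-1}X\rangle\le Kh_\ell(X). \tag{10}$$
Define
$$\mathcal B=\sum_{\ell=0}^J[\chi_\ell]\,\mathcal G_\ell\,[\chi_\ell].$$
Its Kronecker rank is at most $(J+1)^2(1+K^2)^{2K^7}\le e^{K^9}$.

*Upper estimate.* Let $\ell\ge1$. By (3), at every sampled entry either $V_\ell\ge K^{-6}/2$ or $U_\ell\ge K^{-6}/2$. In the second case $\chi_\ell^2\le e^{-K}\le1/t_\ell$. So $\chi_\ell^2\le1/t_\ell+2K^6V_\ell$ at every sampled entry. With (4), (8) and (9),
$$a(\chi_\ell X)\le(3+2K^{17}+2K^8)\,h_\ell(X)\le K^{18}h_\ell(X).$$
The same bound holds for $\ell=0$, since $a\le h_0$.

By (10), $\|\mathcal A^{1/2}[\chi_\ell]\mathcal G_\ell^{1/2}\|^2\le K^{18}$. Taking adjoints gives $[\chi_\ell]\mathcal G_\ell[\chi_\ell]\preceq K^{18}\mathcal A^{-1}$. Summing over $\ell$ gives $\mathcal B\preceq K^{19}\mathcal A^{-1}$.

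*Lower estimate.* Put $\psi_\ell=\prod_{i=\ell+1}^J(1-\chi_i)$ and $X_\ell=\psi_\ell X$. Since $\chi_0=1$, telescoping gives $X=\sum_\ell\chi_\ell X_\ell$.

For $\ell<J$ we have $\psi_\ell^2\le K^7U_{\ell+1}$, so (4) gives $\|X_\ell\|^2/t_\ell\le K^{10}a(X)$. This also holds for $\ell=J$, because $t_J\ge\kappa$.

The factors of $\psi_\ell$ lie in $[0,1]$, so $|\nabla\psi_\ell|\le\sum_{i>\ell}|\nabla\chi_i|$ on every edge. By (9), $\Gamma(\psi_\ell;X)\le J^2K^{17}a(X)$. Hence
$$h_\ell(X_\ell)\le(2+2J^2K^{17}+K^{10})\,a(X)\le K^{18}a(X).$$
By (10), $\sum_\ell\langle X_\ell,\mathcal G_\ell^{-1}X_\ell\rangle\le K^{20}a(X)$.

Given $Z$, take $X=\mathcal A^{-1}Z$. By Cauchy–Schwarz,
$$a(X)=\langle Z,X\rangle=\sum_\ell\langle\chi_\ell Z,X_\ell\rangle\le\langle Z,\mathcal BZ\rangle^{1/2}\big(K^{20}a(X)\big)^{1/2}.$$
Therefore $\langle Z,\mathcal A^{-1}Z\rangle\le K^{20}\langle Z,\mathcal BZ\rangle$. ∎

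### E. Proof of Theorem 3

Let $\hat{\mathcal B}=K^{-19}\mathcal B$. The spectrum of $\mathcal A^{1/2}\hat{\mathcal B}\mathcal A^{1/2}$ lies in $[K^{-39},1]$. For $\mathcal C=\sum_{i=0}^{s-1}(I-\hat{\mathcal B}\mathcal A)^i\hat{\mathcal B}$ we therefore have
$$\|I-\mathcal C\mathcal A\|=\|(I-\hat{\mathcal B}\mathcal A)^s\|\le\sqrt\kappa\,e^{-s/K^{39}}.$$
This is at most $\varepsilon$ for $s=\lceil K^{39}\ln(\sqrt\kappa/\varepsilon)\rceil\le K^{40}\ln(1/\varepsilon)$.

Kronecker rank is subadditive and submultiplicative, and that of $\mathcal A$ is at most $3$. So $\mathcal C$ has Kronecker rank at most $(1+3e^{K^9})^s\le(1/\varepsilon)^{K^{50}}$.

Finally, $\mathcal D'=\omega\,\mathcal C\mathcal S^*$ satisfies $\mathcal DY-\mathcal D'Y=(I-\mathcal C\mathcal A)\mathcal DY$. Each separable term of $\mathcal D'$ maps a matrix of rank $k$ to one of rank at most $k$, which gives the last claim. ∎

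### F. Proof of Theorem 4

*The graphs.* Let $d$ be large and even. A *type* is a vector $z\in\{0,1\}^d$ with $d/2$ ones. Distinguish one type $o$, and let $m=\binom d{d/2}-1$ be the number of remaining types. Put $b=m^7$ and $w=4^m$.

Each graph has one component for every set $x$ of types other than $o$. This component consists of one *region* for each $z\in x\cup\{o\}$. The region of type $z$ consists of $g_z$ *groups* of $b^{d+1}$ vertices, where $g_o=w$ and $g_z=mw$ for $z\ne o$.

Give each component nested partitions at levels $0,\dots,d+1$. Level $0$ consists of singletons, and level $d+1$ is the whole component. At level $1\le j\le d$, each group of type $z$ is divided into cells of size
$$b^{\,j+z_j}\ \text{ in the row graph},\qquad b^{\,j-z_j}\ \text{ in the column graph}.$$
Both exponents are nondecreasing in $j$, so such nested partitions exist. Let $P_j$ average over the cells of level $j$. On each component of either graph take
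$$L=\sum_{j=0}^db^{-2j}(I-P_{j+1}).$$
This is a graph Laplacian with $L\preceq2I$.

*The sample.* Let $\rho$ be the total number of groups in one graph. Call the sample *good* if, in every region with $g$ groups, at most $2g$ vertices are sampled and at least $g/2$ groups are hit.

The number of sampled vertices in such a region has mean $g$ and variance at most $g$. Each group is missed with probability at most $1/e$, and these events are pairwise negatively correlated. By Chebyshev's inequality, a region fails with probability $O(1/w)$. There are at most $2^{m+1}(m+1)$ regions, so the sample is good with probability $1-o(1)$. Fix a good sample.

Problem (1) separates over the blocks formed by a row component $x$ and a column component $y$. We work in one such block, of size $p_x\times p_y$. Write $\mathcal E(X)=\langle X,\mathcal HX\rangle$, let $\bar X$ be the mean entry of $X$, and let $\Sigma_{zz'}$ be the set of sampled entries in row region $z$ and column region $z'$.

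*Equal types.* We claim that for $z\in(x\cap y)\cup\{o\}$,
$$g_z^2\bar X^2\le4(d+2)\Big(\mathcal E(X)+\sum_{u\in\Sigma_{zz}}X_u^2\Big). \tag{11}$$
In each of the two regions, choose $s=g_z/2$ sampled vertices from distinct groups. Let $\sigma$ be the uniform probability on the resulting $s^2$ entries.

Put $T_j=P_j\otimes P'_j$. The row and column cell sizes at level $j\le d$ have product $b^{2j}$, so $\|T_j\sigma\|=b^{-j}/s$. Since the projections $T_j$ are nested,
$$\bar X=\langle\sigma,X\rangle-\sum_{j=0}^d\langle T_j\sigma,(I-T_{j+1})X\rangle.$$
From $I-P\otimes P'\preceq(I-P)\otimes I+I\otimes(I-P')$ we also get
$$\sum_{j=0}^db^{-2j}\|(I-T_{j+1})X\|^2\le\mathcal E(X). \tag{12}$$
Cauchy–Schwarz over the $d+2$ terms now gives (11).

*Unequal types.* If $z\ne z'$, some $j$ has $z_j=0$ and $z'_j=1$. Let $\phi_{zz'}$ be the indicator of the union of all products of level-$j$ cells that meet $\Sigma_{zz'}$. It equals $1$ on $\Sigma_{zz'}$ and $0$ on all other sampled entries, and $\|\phi_{zz'}\|^2\le4m^2w^2b^{2j-1}$. It is unchanged by row or column averaging at levels up to $j$. Hence
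$$\mathcal E(\phi_{zz'})\le2\sum_{i\ge j}b^{-2i}\|\phi_{zz'}\|^2\le16m^2w^2/b. \tag{13}$$

*The output.* Let $Y$ be the indicator of $\Sigma_{oo}$, and let $X=\mathcal DY$. Truncation to $[0,1]$ does not increase the objective in (1), so $0\le X\le1$ by uniqueness.

Suppose $z\in x\cap y$. The zero matrix has objective at most $4w^2$, and $Y$ vanishes on $\Sigma_{zz}$. So (11) gives $\bar X^2\le16(d+2)/m^2$.

Suppose instead that $x\cap y=\emptyset$. Then every pair $(z,z')\ne(o,o)$ in the block has $z\ne z'$. The matrix $1-\sum_{(z,z')\ne(o,o)}\phi_{zz'}$ agrees with $Y$ on all samples, and by (13) its energy is at most $16(m+1)^4m^2w^2/b$. Applying (11) to $1-X$ with $z=o$ gives
$$(1-\bar X)^2\le64(d+2)(m+1)^4m^2/b.$$

In both cases $\bar X=\mathrm{DISJ}(x,y)+o(1)$, uniformly in $x$ and $y$.

Let $\xi_x$ be the indicator of row component $x$, and let $u_x$ be the indicator of its sampled vertices of type $o$, both divided by $\sqrt{p_x}$. Define $\xi'_y$ and $v_y$ in the same way. Lemma 3 gives $N_{1/10}\ge2^{c_0\sqrt m}$.

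For (ii), let the input be the indicator of all sampled entries whose row and column both have type $o$. It has rank one, and its output is the matrix $X$ above in every block. Block averaging increases neither rank nor entrywise error, so the Fact gives the same bound.

*The condition number.* We have $\|\mathcal A\|\le5$ and $p_x,p_y\le(m^2+1)wb^{d+1}$. In each block, (12) and (11) with $z=o$ give, for every $X$,
$$\|X\|^2=\|X-\bar X\|^2+p_xp_y\bar X^2\le\Big(b^{2d}+\frac{4(d+2)p_xp_y}{w^2}\Big)\langle X,\mathcal AX\rangle.$$
So for large $d$ the condition number is at most $b^{2d+3}=e^{O(d^2)}$. Take the largest even $d$ with $b^{2d+3}\le\kappa$. Then $d=\Omega(\sqrt{\log\kappa})$ and $m\ge2^{d/2}$, which proves the theorem. ∎

### G. Proof of Theorem 5

Chebyshev iteration gives a polynomial $P$ of degree $O(\sqrt\kappa)$ with $\|I-P(\mathcal A)\mathcal A\|\le1/10$. The Kronecker rank of $P(\mathcal A)$ is $3^{O(\sqrt\kappa)}$, which proves the upper bound.

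*An equality test.* For $z\in\{0,\dots,m\}$, define vectors in $\mathbb R^2$ by
$$a_1(z)=e_1,\quad a_2(z)=e_2,\quad a_3(z)=e_1+e_2,\quad a_4(z)=e_1+ze_2.$$
Let $C_{zz'}$ be the $4\times4$ matrix whose columns are the vectorized matrices $a_i(z)a_i(z')^\top$. Its entries are at most $m^2$, and $|\det C_{zz'}|=|z-z'|$. Therefore
$$C_{zz'}C_{zz'}^\top\succeq(4m^2)^{-6}I\quad\text{if }z\ne z'. \tag{14}$$
If $z=z'$, all four matrices are symmetric, so they are orthogonal to $\tau=e_1e_2^\top-e_2e_1^\top$.

*The coefficients.* Let $0<\delta,\theta\le1$ be parameters chosen below. Put $\theta_0=\theta$, and $\theta_z=1$ for $z\ge1$. Take one row block for each $x\subseteq\{1,\dots,m\}$, with sample space $\bigoplus_{z\in x\cup\{0\}}\mathbb R^2$. We specify an orthonormal eigenbasis of $L_r$ on this block, together with its images under $M_r$:

- One vector $\xi_x$ has eigenvalue $0$ and image $\delta^5h$, where $h=\bigoplus_z\theta_ze_1$.
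- For each $z\in x\cup\{0\}$ and $1\le i\le4$, one vector has eigenvalue $\delta^{4i+2}$ and image $\delta^ia_i(z)$ in summand $z$.
- The remaining vectors have eigenvalue $1$. Their images are the columns of $(I-BB^\top)^{1/2}$, where the columns of $B$ are the images already listed.

For $\delta\le m^{-2}$ and large $m$ we have $BB^\top\preceq I$, so this is well defined. Since $M_rM_r^\top=I$, an orthogonal change of basis turns $M_r$ into a selection of coordinates. Define $L_c$, $M_c^\top$ and $\xi'_y$ in the same way, with $h'=\bigoplus_z\theta_ze_2$ in place of $h$.

*Eliminating the nonzero modes.* In block $(x,y)$, the kernel of $\mathcal H$ is spanned by $\Xi=\xi_x\xi_y'^\top$. Put $\mathcal R=I+\mathcal S\mathcal H^+\mathcal S^*$, where $\mathcal H^+$ is the pseudoinverse. The ridge regression identity reads
$$\min_{X\perp\Xi}\ \langle X,\mathcal HX\rangle+\|\mathcal SX-Y\|^2=\langle Y,\mathcal R^{-1}Y\rangle=:\|Y\|_*^2.$$

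Expand $\mathcal S\mathcal H^+\mathcal S^*$ over pairs of row and column eigenvectors.

- A pair with the same index $i$ has coefficient $\delta^{4i}/(2\delta^{4i+2})=\delta^{-2}/2$.
- A pair with indices $i<i'$, in either order, has coefficient at most $\delta^{2i+2i'}/\delta^{4i+2}\le1$. Here the kernel vector counts as index $5$.
- A pair involving the eigenvalue $1$ contributes an operator of norm at most $1$.

Hence
$$\mathcal R=\frac1{2\delta^2}\bigoplus_{z,z'}C_{zz'}C_{zz'}^\top+\mathcal Z,\qquad I\preceq\mathcal Z\preceq\Lambda I, \tag{15}$$
where $\Lambda$ is a fixed positive power of $m$ that does not depend on $\delta$ or $\theta$.

*The output.* Let $Q=hh'^\top$, so that $\mathcal S\Xi=\delta^{10}Q$. Let $Q_0$ keep only the $(0,0)$ summand $\theta^2e_1e_2^\top$ of $Q$. The input $Y=\delta^{10}Q_0$ has the form $u_xv_y^\top$.

Write $\mathcal DY=\gamma\,\Xi+X^\perp$ with $X^\perp\perp\Xi$. The scalar $\gamma$ minimizes $\|Q_0-\gamma Q\|_*$, so
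$$|\gamma|\le\frac{\|Q_0\|_*}{\|Q\|_*},\qquad|1-\gamma|\le\frac{\|Q-Q_0\|_*}{\|Q\|_*}.$$
For $z\in(x\cap y)\cup\{0\}$, place $\tau$ in summand $(z,z)$. Then $\langle\tau,Q\rangle=\theta_z^2$, and $\langle\tau,\mathcal R\tau\rangle\le2\Lambda$ by (15). Thus $\|Q\|_*\ge\theta_z^2/\sqrt{2\Lambda}$.

If $x$ and $y$ intersect, then $\|Q_0\|_*\le\theta^2$ gives $|\gamma|\le\theta^2\sqrt{2\Lambda}$.

If they are disjoint, then $Q-Q_0$ is supported on summands with $z\ne z'$. By (15), $\mathcal R$ dominates the block-diagonal operator $I+\frac1{2\delta^2}\bigoplus C_{zz'}C_{zz'}^\top$. So (14) gives $\|Q-Q_0\|_*\le\delta\,m^{O(1)}$, and $|1-\gamma|\le\delta\,m^{O(1)}/\theta^2$.

Choose $\theta=1/\Lambda$, and then $\delta=m^{-C_1}$ for a large constant $C_1$. In both cases $\gamma=\mathrm{DISJ}(x,y)+o(1)$.

The nonzero eigenvalues of $\mathcal H$ are at least $\delta^{18}$, and the optimal objective is at most $\|Y\|^2\le\delta^{20}$. So $\|X^\perp\|\le\delta$, and Lemma 3 gives $N_{1/10}\ge2^{c_0\sqrt m}$.

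*The condition number.* We have $\|\mathcal A\|\le3$. Take any $X=\gamma\,\Xi+X^\perp$ in a block with $\langle X,\mathcal AX\rangle=1$. Then $\|X^\perp\|\le\delta^{-9}$ and
$$|\gamma|\,\delta^{10}\theta^2\le\|\mathcal SX\|+\|X^\perp\|\le2\delta^{-9}.$$
So the condition number is at most $m^{C_2}$ for an absolute constant $C_2$. Taking $m=\lfloor\kappa^{1/C_2}\rfloor$ completes the proof. ∎
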